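# Size-Independent Transient Stability of Complex Droop Control in Lossy Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we consider islanded networks of converters with complex droop control, modeled with static lines and impedance loads. Published global guarantees bound the voltage gain from above in terms of the algebraic connectivity, so they lapse as a sparse network grows. We prove a regional guarantee that needs only a lower bound on the gain. Suppose that a synchronous steady state exists and that, on every line, the phase difference plus the impedance-angle mismatch is at most $\psi<\pi/2$ in modulus. Prescribe an arc shorter than $\pi-2\psi$ for the initial phase errors and a compact range of positive amplitude ratios. All such initial states converge to the steady state, up to a common phase shift, if the effective voltage gains exceed $\Gamma d\sin\psi$. Here $d$ bounds the coupling at a single bus. The constant $\Gamma$ is independent of size, topology, and setpoints, and it stays bounded as $\psi\to0$. Over this class of networks, both the arc and the order $d\sin\psi$ are optimal, and almost global stability can fail. We do not evaluate $\Gamma$. We give an explicit gain bound for local stability, and an explicit region of attraction for matched lines with a total angle spread below $\pi/2$.

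## I. Introduction

Power systems supplied entirely by converters rely on grid-forming controls to establish frequency and voltage. Such a system may contain thousands of units, each tuned from local data. A useful stability guarantee should therefore survive the growth of the network.

For classical droop control with fixed voltage amplitudes, the phases obey a maximum principle, which yields regions of attraction described by arcs [6], [7]. Voltage dynamics destroy this principle as soon as the lines carry power.

Complex droop control, equivalently dispatchable virtual oscillator control (dVOC) [5], is almost globally stable under the conditions of [2]–[4]. He, Häberle, Subotić, and Dörfler [1] extended this guarantee to drooped steady states and non-uniform lines, under two restrictions. First, the voltage setpoints must be proportional to the moduli of a dominant eigenvector, and they leave general steady states to future work. Second, the voltage gain plus a loading term must be smaller than the algebraic connectivity, which decays as $N^{-2}$ on a feeder with $N$ converters.

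Later large-signal results concern grid-connected operation [8], [9], and [9] notes that its decentralized condition does not apply to islanded systems. Decentralized certificates are surveyed in [11]. Closest to ours is the small-signal lower bound on the voltage gain in [10], which assumes a uniform $r/\ell$ ratio and covers dVOC only without loading. Results for identical Stuart–Landau oscillators with real coupling [12], [13] also correspond to unloaded networks.

In this letter, we remove both restrictions of [1]. In exchange, we take the steady state as given and obtain a region of attraction instead of almost global stability.

- Theorem 1 shows that if the effective line angles are below $\pi/2$, a voltage gain proportional to the sine of the largest one secures the same region of attraction on every network. The coupling may be much stronger than the voltage regulation, so the result does not come from a reduction to phase dynamics.
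- Theorem 2 shows that the phase range and the order of the gain are optimal, and that almost global stability cannot be concluded.
- Theorem 3 gives an explicit test for matched lines with angle spread below $\pi/2$. It involves no admittance.

The proof of Theorem 1 combines a Möbius map, which turns trajectories into subsolutions of a linear system, with an approximate maximum principle for that system. We borrow the ideas of convex invariant sets [14], positive domination [15], and monotone flows [16], as well as the exponential substitution of Cole and Hopf. Möbius maps appear in a different role for phase oscillators in [17].

Section II formulates the problem, Section III solves it, Section IV gives examples, and Section V concludes.

*Notation:* $\Re x$, $\Im x$, and $\bar x$ are the real part, imaginary part, and conjugate of $x\in\mathbb C$. We identify $\mathbb C$ with $\mathbb R^2$, and $\mathrm D$ denotes the real derivative. The all-ones vector is $\mathbb 1$, and $*$ is convolution on $[0,\infty)$. Vector inequalities hold entrywise.

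## II. Modeling and Stability Problem Statement

### A. Power Network

As in [1], the network is balanced and static, and the loads are impedances. Kron reduction leaves a connected graph on $N\ge2$ converter nodes. We write $l\sim k$ for neighbors and $y_{kl}=y_{lk}\ne0$ for branch admittances. With shunts absorbed into the power setpoints, the voltages $v_k\in\mathbb C$ produce the currents

$$i_k=\sum_{l\sim k}y_{kl}(v_k-v_l).\tag{1}$$

### B. Complex Droop Control

Converter $k$ obeys

$$\dot v_k=j\omega_0v_k+\eta_ke^{j\varphi_k}(\bar\varsigma_k^\star v_k-i_k)+\eta_k\alpha_k\Big(1-\frac{|v_k|^2}{v_k^{\star2}}\Big)v_k.\tag{2}$$

The gains $\eta_k,\alpha_k>0$, rotation angles $\varphi_k$, normalized power setpoints $\bar\varsigma_k^\star\in\mathbb C$, and voltage setpoints $v_k^\star>0$ may differ among converters. No consistency between the setpoints is assumed.

### C. Statement of the Nonlinear Stability Problem

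Let $v_k=s_ke^{j\omega_st}$, with all $s_k\neq0$, be a synchronous steady state, nominal or drooped. Every such profile $s$ occurs for suitable setpoints, for example $v_k^\star=|s_k|$ and $\bar\varsigma_k^\star=i_k/v_k$ evaluated at $v=s$.

Put $z_k=v_k/(s_ke^{j\omega_st})$. Subtracting the steady-state equation from (2) gives

$$\dot z_k=\sum_{l\sim k}w_{kl}(z_l-z_k)+\mu_k(1-|z_k|^2)z_k,\tag{3}$$

with the effective couplings and voltage gains

$$w_{kl}=\eta_ke^{j\varphi_k}y_{kl}\frac{s_l}{s_k},\qquad \mu_k=\eta_k\alpha_k\frac{|s_k|^2}{v_k^{\star2}}.$$

The steady state corresponds to the circle of equilibria $\mathcal T=\{e^{j\vartheta}\mathbb 1:\vartheta\in\mathbb R\}$.

**Definition 1.** The set $\mathcal T$ is *locally exponentially stable* if the Jacobian of (3) at $\mathbb 1$ has a simple zero eigenvalue and all its other eigenvalues have negative real part.

In that case, every trajectory that comes close enough to $\mathcal T$ converges exponentially to a point of $\mathcal T$. We seek a region of attraction that depends only on the following local bounds.

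**Condition 1.** There are $\psi\in(0,\pi/2)$ and $d>0$ such that, for all $k$ and all $l\sim k$,

$$|\arg w_{kl}|\le\psi,\qquad d_k:=\sum_{l\sim k}|w_{kl}|\le d.$$

The effective line angle $\arg w_{kl}$ is the phase difference across the line plus the mismatch $\varphi_k+\arg y_{kl}$. The angle spread over the whole network is unrestricted.

## III. Stability Analysis

We work with an auxiliary linear system with inputs $a_{kl},b_k\in\mathbb C$,

$$\dot x_k=\sum_{l\sim k}w_{kl}(x_l-a_{kl}-x_k)-2\mu_k\Re x_k-b_k.\tag{4}$$

For zero inputs, it is the linearization of (3) at $\mathbb 1$.

### A. Linear Analysis

Assume Condition 1 and fix $\beta\in(\psi,\pi/2)$. For $\sigma=\pm1$, define

$$[x]_\sigma=\Im(e^{j\sigma\beta}x),\qquad u_\sigma=\frac{\sigma e^{j\sigma\beta}}{\sin2\beta},\qquad \mathcal C=\{x\in\mathbb C:[x]_\pm\ge0\}.$$

Then $x=\sum_\sigma[x]_\sigma u_\sigma$, and $\mathcal C$ is a cone symmetric about the positive imaginary axis.

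Choose $D_k\ge2d_k$, and set $w_{kk}=D_k-\sum_{l\sim k}w_{kl}$ and $a_{kk}=0$. Since $\Re w_{kk}\ge d_k$ and $|\Im w_{kk}|\le d_k\sin\psi$, we have $|\arg w_{kk}|\le\psi$. With $l=k$ included in the sum, (4) reads

$$\dot x_k=-D_kx_k-2\mu_k\Re x_k+\sum_lw_{kl}(x_l-a_{kl})-b_k.\tag{5}$$

The first two terms generate the semigroup

$$S_k(t)x=e^{-D_kt}\big(j\Im x+e^{-2\mu_kt}\Re x\big),$$

which preserves $\mathcal C$. For $\iota=(k,\sigma)$ and $\iota'=(l,\sigma')$, with $l\sim k$ or $l=k$, the impulse response from $[x_l]_{\sigma'}$ to $[x_k]_\sigma$ is

$$h_{\iota\iota'}(t)=[S_k(t)w_{kl}u_{\sigma'}]_\sigma=Q_{\iota\iota'}e^{-D_kt}\big(1+m_{\iota\iota'}e^{-2\mu_kt}\big).$$

All other entries of $h$ vanish. Writing $\beta'=\beta+\sigma'\arg w_{kl}$, we have

$$Q_{\iota\iota'}=\frac{|w_{kl}|\sin\beta'}{2\sin\beta}>0,\qquad m_{\iota\iota'}=\sigma\sigma'\tan\beta\cot\beta'.$$

The bound $|\cot\beta'|\le\cot(\beta-\psi)$ gives

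$$1+m_{\iota\iota'}\ge-\nu,\qquad \nu:=\frac{\sin\psi}{\cos\beta\,\sin(\beta-\psi)}.\tag{6}$$

The identity $\sum_{l,\sigma'}w_{kl}u_{\sigma'}=jD_k/\cos\beta$ gives

$$\sum_{\iota'}Q_{\iota\iota'}=D_k,\qquad \sum_{\iota'}Q_{\iota\iota'}m_{\iota\iota'}=0.\tag{7}$$

The Laplace transform of $h$ is

$$\hat h_{\iota\iota'}(\lambda)=\frac{2\mu_kQ_{\iota\iota'}}{\lambda+D_k+2\mu_k}\Big(\frac1{\lambda+D_k}+\frac{1+m_{\iota\iota'}}{2\mu_k}\Big).\tag{8}$$

If $\mu_k\ge\nu D_k$ for all $k$, then (6)–(8) show that $\Pi:=\hat h(0)$ is an irreducible stochastic matrix. We denote its positive stationary vector by $\boldsymbol\pi$.

**Proposition 1.** *Under Condition 1, $\mathcal T$ is locally exponentially stable if*

$$\mu_k\ge\frac{4\sin\psi}{1-\sin\psi}\,d_k\quad\text{for all }k.\tag{9}$$

*Proof.* Take $\beta=\pi/4+\psi/2$ and $D_k=2d_k$. Then $\nu=2\sin\psi/(1-\sin\psi)$, so (9) says that $\mu_k\ge\nu D_k$. By (5), the eigenvalues with $\Re\lambda\ge0$ are the zeros of $\det(I-\hat h(\lambda))$, with the same multiplicities.

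For $\Re\lambda\ge0$, the number $1/(\lambda+D_k)$ lies in the disc with diameter $[0,1/D_k]$. Moreover, $(1+m_{\iota\iota'})/(2\mu_k)\ge-1/(2D_k)$. The modulus of the last factor in (8) is therefore largest at $\lambda=0$. The modulus of the first factor is strictly largest there. Hence $\|\hat h(\lambda)\|_\infty<1$ for $\lambda\ne0$, and no such $\lambda$ is an eigenvalue.

At $\lambda=0$, the adjugate of $I-\Pi$ is a positive multiple of $\mathbb 1\boldsymbol\pi^{\mathsf T}$. Each nonzero entry of $\hat h$ has a negative derivative at $0$. By Jacobi's formula, the zero at $\lambda=0$ is simple. ∎

### B. Conditions for Transient Stability

The kernels $h_{\iota\iota'}$ can be negative for small $t$, so (4) need not preserve $\mathcal C^N$. Lemma 3 in the Appendix shows that the resulting overshoot accumulates neither over time nor across the network. This leads to the main result.

**Theorem 1.** *Let $\bar\psi\in(0,\pi/2)$, $0<\Theta<\pi/2-\bar\psi$, and $R>1$. There is a constant $\Gamma=\Gamma(\bar\psi,\Theta,R)$ with the following property. Consider any network and steady state that satisfy Condition 1 with $\psi\le\bar\psi$, and suppose that*

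$$\mu_k\ge\Gamma d\sin\psi\quad\text{for all }k.\tag{10}$$

*Then $\mathcal T$ is locally exponentially stable, and every trajectory of (3) with*

$$1/R\le|z_k(0)|\le R,\qquad|\arg z_k(0)|\le\Theta\quad\text{for all }k\tag{11}$$

*converges exponentially to a point of $\mathcal T$.*

By rotational symmetry, any arc of length $2\Theta$ may be used in (11). The rate of convergence may depend on the network. For equal gains and voltages near one per unit, (10) asks that $\alpha$ exceed about $\Gamma\max_k\sum_l|y_{kl}|\sin\psi$. The gain is thus compared with the power that the lines at one bus would carry at the angle $\psi$.

*Proof.* Define the open set

$$\mathcal B_\beta=\{z\in\mathbb C:\Re z>\max(1,|z|^2)\sin\beta\}.$$

We first prove the following claim.

*Claim.* If $0<\psi_1<\beta<\pi/2$ and $\mathcal K\subset\mathcal B_\beta$ is compact, then the conclusions hold for all $\psi\le\psi_1$ and $z(0)\in\mathcal K^N$, with a constant $\Gamma(\psi_1,\beta,\mathcal K)$.

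In Steps 1–3, all constants depend only on $\psi_1,\beta,\mathcal K$. We take $D_k=2d$ and $\Gamma\ge4/(1-\sin\psi_1)$, so that Proposition 1 applies. Lemma 1 provides sets $\mathcal Z(c)$ and a number $c_0<-\sin\beta$ with $\mathcal K\subset\mathcal Z(c_0)$. Fix $c\in(c_0,-\sin\beta)$, and let $\Xi,\chi,K,\gamma,C$ be as in Lemma 1 for $\mathcal Z(c)$.

*Step 1: Reduction to (4).* Consider an interval $[0,T]$ on which every $z_k$ lies in $\mathcal Z(c)$. Put $x_k=\Xi(z_k)$, $\chi_k=\chi(z_k)$, and $\Delta_{kl}=z_l-z_k$. Define

$$\begin{aligned}
r_{kl}&=\mathrm D\Xi(z_k)(w_{kl}\Delta_{kl})-w_{kl}\,\mathrm D\Xi(z_k)\Delta_{kl},\\
a_{kl}&=x_l-x_k-\mathrm D\Xi(z_k)\Delta_{kl}-j\gamma|\Delta_{kl}|^2|w_{kl}|/w_{kl},\\
b_k&=\sum_{l\sim k}\big(j\gamma|w_{kl}||\Delta_{kl}|^2-r_{kl}\big)-\mu_k\Big(\mathrm D\Xi(z_k)\big((1-|z_k|^2)z_k\big)+2\Re x_k\Big).
\end{aligned}$$

By the chain rule, $x$ solves (4) with these inputs. By (18) and Young's inequality, there is a constant $C'$ such that

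$$|r_{kl}|\le|w_{kl}|\big(\gamma\cos\beta\,|\Delta_{kl}|^2+C'\chi_k^2\sin^2\psi\big).$$

Take $\Gamma\ge C'/\gamma$. Using (16), (17), and $[j]_\sigma=\cos\beta$, we obtain

$$[a_{kl}]_\sigma\ge\gamma|\Delta_{kl}|^2,\qquad [b_k]_\sigma\ge(2\gamma\mu_k-C'd\sin^2\psi)\chi_k^2\ge\gamma\mu_k\chi_k^2.\tag{12}$$

All inputs therefore lie in $\mathcal C$. By compactness of $\mathcal Z(c)$, both $|x_k|$ and $|a_{kl}|$ are bounded by a constant $F$.

*Step 2: Confinement.* Put $\varepsilon=1/(\Gamma\cos\beta\sin(\beta-\psi_1))$. Then (10) gives $\varepsilon\mu_k\ge\nu d$. For sufficiently large $\Gamma$, Lemma 3 yields

$$[\Xi(z_k(t))]_\sigma\le e^{Kc_0}+560\,\varepsilon F<e^{Kc},\qquad t\in[0,T].$$

The conjugate trajectory solves (3) with the weights $\bar w_{kl}$, so the same bound holds for $\bar z_k(t)$. Hence every $z_k(T)$ is interior to $\mathcal Z(c)$. The trajectory therefore never leaves $\mathcal Z(c)^N$.

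*Step 3: Convergence.* Let $G_k=\int_0^\infty S_k(t)\,dt$. This map is the inverse of $x\mapsto D_kx+2\mu_k\Re x$, and it preserves $\mathcal C$. Since $\varepsilon\le1/2$, we have $\mu_k\ge\nu D_k$, so $\boldsymbol\pi$ is defined. Consider

$$V(z)=\sum_{\iota=(k,\sigma)}\pi_\iota\,[G_k\Xi(z_k)]_\sigma.$$

From (5) and $\boldsymbol\pi^{\mathsf T}\Pi=\boldsymbol\pi^{\mathsf T}$, we get

$$\dot V=-\sum_{\iota,\iota'}\pi_\iota\Pi_{\iota\iota'}[a_{kl}]_{\sigma'}-\sum_\iota\pi_\iota[G_kb_k]_\sigma\le0.$$

By (12), equality forces $\Delta_{kl}=0$ on all lines and $\chi_k=0$ at all nodes, that is, $z\in\mathcal T$. LaSalle's principle and Proposition 1 prove the claim.

*Step 4: The initial states (11).* Choose $\beta_0\in(0,\pi/2)$ with $R\sin\beta_0<\cos\Theta$. The annular sector in (11) is a compact subset of $\mathcal B_{\beta_0}$, so the claim covers $\psi\le\beta_0/2$.

If $\psi>\beta_0/2$, then $\mu_k\ge\Gamma d\sin(\beta_0/2)$. Write $z_k=e^{\rho_k+j\theta_k}$. While $|\rho_l|\le\ln R$ for all $l$, (3) gives

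$$|\dot\theta_k|\le d(R^2+1),\qquad \tfrac{d}{dt}|\rho_k|\le-2\mu_kR^{-2}|\rho_k|+d(R^2+1).$$

For large $\Gamma$, this amplitude range is invariant. At $t_0=1/(d\sqrt\Gamma)$, we have $|\rho_k|=o(1)$ and $|\theta_k|\le\Theta+o(1)$ as $\Gamma\to\infty$, uniformly over networks.

Now choose $\beta\in(\bar\psi,\pi/2-\Theta)$. The arc $\{e^{j\theta}:|\theta|\le\Theta\}$ has a compact neighborhood $\mathcal K\subset\mathcal B_\beta$. For large $\Gamma$, we have $z(t_0)\in\mathcal K^N$, and the claim with $\psi_1=\bar\psi$ completes the proof. ∎

### C. Sharpness

**Theorem 2.** *Let $\psi\in(0,\pi/2)$ and $d>0$.*

1. *If $0<\mu<2d(1+\sin\psi)\tan\psi$, there is a radial network with identical gains and identical lossless lines that has an unstable steady state satisfying Condition 1 with all $\mu_k=\mu$.*
2. *Theorem 1 fails for $\Theta=\pi/2-\bar\psi$, whatever the values of $R>1$ and $\Gamma$.*
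3. *For no $\Gamma$ do Condition 1 and (10) imply almost global stability.*

Proposition 1 and part 1 determine the worst-case gain threshold for local stability to within a factor $2/\cos\psi$.

*Proof.* We use inductive lines, $\varphi_k=\pi/2$, and $v_k^\star=1$ throughout.

1) Choose $a<d$ with $\mu<2a(1+\sin\psi)\tan\psi$. Join a central node to the roots of two trees with levels $1,\dots,n$, in which every non-leaf node has $L$ children. Give every line the weight $\eta|y|=b:=a/L$. Prescribe the voltage $e^{jk\psi}$ on level $k$ and the voltage $1$ at the center, with matching power setpoints and $\eta\alpha=\mu$. Condition 1 holds for large $L$.

Consider perturbations that are constant on each level, opposite on the two trees, and zero at the center. They form an invariant subspace of the Jacobian, and we denote the restriction by $J$. Define the real-linear maps $A=ae^{j\psi}$, $B=be^{-j\psi}$, and $E=2\mu\Re$.

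The matrix $-J$ is block tridiagonal, with $-A$ above and $-B$ below the diagonal. Its diagonal blocks are $A+B+E$, except for the last, which is $B+E$. Block elimination gives

$$\det(-J)=\det T_n\prod_{k<n}\det(A+T_k),$$

where

$$T_1=E+B,\qquad T_k=E+B(A+T_{k-1})^{-1}T_{k-1}.$$

Fix $n$ and let $b\to0$. Then $T_k\to E$, and $\det(A+E)=a^2t^2$ with $t:=(1+2\mu\cos\psi/a)^{1/2}$. Since $E$ annihilates $j$, the recursion gives

$$T_nj=b^n\big(M^{n-1}(je^{-j\psi})+o(1)\big),\qquad M:=e^{-j\psi}(A+E)^{-1}.$$

Because $T_n1\to2\mu$, it follows that

$$\det T_n=2\mu b^n\big(\Im M^{n-1}(je^{-j\psi})+o(1)\big).$$

The map $M^{-1}$ has determinant $a^2t^2$ and trace $a(t^2+1-4\sin^2\psi)$. Our choice of $a$ means that $1<t<1+2\sin\psi$, so the eigenvalues of $M$ are not real. The nonzero sequence $\Im M^{n-1}(je^{-j\psi})$ thus takes a negative value for some $n$. For this $n$ and large $L$, we have $\det(-J)<0$, so $J$ has a positive eigenvalue.

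2) Take two converters with $w_{12}=de^{-j\bar\psi}$, $w_{21}=de^{j\bar\psi}$, and $\mu_1=\mu_2=\mu>2d$. Then

$$z_{1,2}=\big(1-2d\cos\bar\psi/\mu\big)^{1/2}e^{\pm j(\pi/2-\bar\psi)}$$

is an equilibrium outside $\mathcal T$. It satisfies (11) with $\Theta=\pi/2-\bar\psi$ for all large $\mu$.

3) Take a ring with equal gains, equal admittances $y$, and zero power setpoints. Its flat steady state satisfies Condition 1 and (10) for all sufficiently small $\psi$. For large $N$, there is also a twisted steady state, as in [18]:

$$s_k=re^{2\pi jk/N},\qquad \alpha r^2=\alpha-2|y|\big(1-\cos(2\pi/N)\big).$$

Its line angle $2\pi/N$ tends to zero while $\mu_k\to\eta\alpha$. By Proposition 1, it attracts an open set for large $N$. ∎

### D. An Explicit Region for Matched Lines

**Condition 2.** On every line, $e^{j\varphi_k}y_{kl}$ is real and positive. After a common rotation, the angles $\delta_k=\arg s_k$ lie in $(-\pi/4,\pi/4)$. For some $\Theta\in(0,\pi/2)$ and all $k$,

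$$\frac{v_k^{\star2}\,|p_k^\varphi|}{\alpha_k|s_k|^4}+\sin\Theta<\cos2\delta_k.\tag{13}$$

Here $p_k^\varphi=\Im(e^{j\varphi_k}i_k\bar v_k)$ is evaluated in steady state. For inductive lines, it is the net active power exported by node $k$.

Put $\tau=\pi/4-\Theta/2$, so that (13) implies $|\delta_k|<\tau$. For $\phi\in[0,\Theta]$, define

$$\begin{aligned}
\mathcal Q(t,\phi)&=\{z:\Re(e^{jt}z)\ge\cos(t+\phi),\ \Im(e^{jt}z)\le\sin(t+\phi)\},\\
\mathcal P_k(\phi)&=\{z:z\in\mathcal Q(\tau+\delta_k,\phi),\ \bar z\in\mathcal Q(\tau-\delta_k,\phi)\}.
\end{aligned}$$

The two quadrants defining $\mathcal P_k(\phi)$ share no unbounded direction. Hence $\mathcal P_k(\phi)$ is compact and $\mathcal P_k(0)=\{1\}$. The set $\mathcal P_k(\phi)$ contains the arc $\{e^{j\theta}:|\theta|\le\phi\}$. Write $\mathcal P(\phi)=\prod_k\mathcal P_k(\phi)$.

**Theorem 3.** *Under Condition 2, $\mathcal T$ is locally exponentially stable, $\mathcal P(\Theta)$ is forward invariant, and every trajectory in $\mathcal P(\Theta)$ converges to a point of $\mathcal T$.*

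*Proof.* Fix $\phi\in[0,\Theta]$. Put $t_k=\tau+\delta_k$ and $A_k=t_k+\phi\in(0,\pi/2)$. The variables $Z_k=X_k+jY_k=e^{jt_k}z_k$ satisfy

$$\dot Z_k=\sum_{l\sim k}|w_{kl}|Z_l-\sum_{l\sim k}w_{kl}Z_k+\mu_k(1-|Z_k|^2)Z_k,$$

and $Z_k=e^{jA_k}$ is an equilibrium. Let $\omega_k=-\Im\sum_{l\sim k}w_{kl}=\eta_kp_k^\varphi/|s_k|^2$. The first term in (13) then equals $|\omega_k|/\mu_k$.

The slacks $U_k=X_k-\cos A_k$ and $W_k=\sin A_k-Y_k$ obey

$$\begin{aligned}
\dot U_k&=\sum_{l\sim k}|w_{kl}|U_l+c_kU_k+\big(\omega_k+\mu_k(\tilde Y_k+\sin A_k)\cos A_k\big)W_k,\\
\dot W_k&=\sum_{l\sim k}|w_{kl}|W_l+c_k'W_k+\big(-\omega_k+\mu_k(X_k+\cos A_k)\sin A_k\big)U_k,
\end{aligned}\tag{14}$$

where $\tilde Y_k=Y_k+U_k\cot2\tau$ and $c_k,c_k'$ are polynomials in $X_k,Y_k$.

On $\mathcal P(\phi)$, the first constraint on $\bar z_k$ reads $X_k\cos2\tau+Y_k\sin2\tau\ge\cos(2\tau-t_k+\phi)$. Since $2\tau+\phi\le\pi/2$, it gives

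$$\tilde Y_k+\sin A_k\ge\frac{2\sin(2\tau+\phi)\sin t_k}{\sin2\tau}\ge2\sin t_k.$$

Also, $X_k\ge\cos A_k$ and $\sin A_k\ge\sin t_k$. The last coefficient in each line of (14) is therefore at least

$$2\mu_k\cos(t_k+\Theta)\sin t_k-|\omega_k|=\mu_k(\cos2\delta_k-\sin\Theta)-|\omega_k|>0.$$

Thus, in a neighborhood of $\mathcal P(\phi)$, the matrix in (14) is Metzler and irreducible. A nonnegative slack vector stays nonnegative, and it becomes strictly positive unless it is zero. The same holds for the slacks of $\bar z$. Hence $\mathcal P(\phi)$ is forward invariant.

For $\phi=0$ and $z=\mathbb 1$, the matrix in (14) is the Jacobian. It has the positive null vector $(\sin t_k,\cos t_k)_k$, so the Perron–Frobenius theorem gives local exponential stability.

Finally, let $V(z)$ be the least $\phi$ for which a rotation of $z$ lies in $\mathcal P(\phi)$. This function is lower semicontinuous and nonincreasing along trajectories. Hence any $\omega$-limit point $z^\infty$ satisfies $V(z^\infty)\le V(z(t))$ for all $t$.

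Suppose that $z^\infty\notin\mathcal T$. Then $V(z^\infty)>0$, and neither slack vector vanishes at the minimizing rotation. After unit time, all slacks are strictly positive for every initial state near $z^\infty$. This gives $V(z(t))<V(z^\infty)$ for some $t$, a contradiction. So $z^\infty\in\mathcal T$, and local stability gives convergence. ∎

## IV. Case Studies

We evaluate the explicit conditions in per unit.

*A long feeder.* Consider a chain of $N$ converters with inductive lines, $|y|=10$, and consistent setpoints. The condition of [1] forces $\alpha<10\pi^2/N^2$, which is below $0.11$ for $N=30$. A 5% voltage droop corresponds to $\alpha\approx10$.

Now take any connected inductive network with $\varphi_k=\pi/2$, loads at the converter buses, $\alpha_k=10$, and $v_k^\star=1$. Suppose that its steady state has $|s_k|\ge0.9$, $|p_k^\varphi|\le1$, and $|\delta_k|\le10^\circ$. Then (13) holds with $\Theta=50^\circ$, because $0.153+0.767<0.939$.

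By Theorem 3, the system recovers from arbitrary simultaneous phase jumps of up to $\pm50^\circ$. It also recovers when the amplitudes alone are scaled by arbitrary factors between $0.51$ and $1.96$. Neither statement depends on $N$ or on the line strengths.

*A lossy meshed network.* Suppose that $\psi=10^\circ$, $\sum_l|y_{kl}|\le8$, $|s_k|\ge0.95v_k^\star$, and $|s_l/s_k|\le1.05$ on every line. Proposition 1 gives local exponential stability whenever all $\alpha_k\ge7.9$, for every size and topology and for all $\eta_k>0$.

## V. Conclusion

For steady states with effective line angles at most $\psi<\pi/2$, complex droop control has a region of attraction that does not shrink with the network, provided that the voltage gain is at least of order $d\sin\psi$. This order and the limiting arc $\pi-2\psi$ are optimal in the worst case. No connectivity bound and no setpoint consistency are needed.

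The results assume a known steady state, static lines, impedance loads, and no current limits. The constant $\Gamma$ from our proof is likely too conservative for tuning. Finding its best value and including line dynamics remain open.

## Appendix

Fix $\beta\in(0,\pi/2)$ and let $z_0=-je^{j\beta}$. For $z\ne z_0$, define

$$\xi=\frac z{z_0}-1,\qquad \Psi(z)=1+\frac2\xi,\qquad \chi(z)=\Re\Psi(z)=\frac{|z|^2-1}{|\xi|^2}.$$

For $c<-\sin\beta$, let $\mathcal Z(c)$ be the set of $z\notin\{z_0,\bar z_0\}$ with $[\Psi(z)]_\pm\le c$ and $[\Psi(\bar z)]_\pm\le c$. Given $K>0$, define $\Xi(z)\in\mathbb C$ by

$$[\Xi(z)]_\sigma=E_\sigma(z):=\exp\big(K[\Psi(z)]_\sigma\big).\tag{15}$$

**Lemma 1.** *Each $\mathcal Z(c)$ is compact and convex, and every compact subset of $\mathcal B_\beta$ lies in some $\mathcal Z(c)$. There are $K,\gamma,C>0$, depending only on $\beta$ and $c$, such that for all $z,z'\in\mathcal Z(c)$, $w,\zeta\in\mathbb C$, and $\sigma=\pm1$,*

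$$\big[\Xi(z')-\Xi(z)-\mathrm D\Xi(z)(z'-z)\big]_\sigma\ge2\gamma|z'-z|^2,\tag{16}$$

$$\big[\mathrm D\Xi(z)\big((1-|z|^2)z\big)+2\Re\,\Xi(z)\big]_\sigma\le-2\gamma\chi(z)^2,\tag{17}$$

$$|\mathrm D\Xi(z)(w\zeta)-w\,\mathrm D\Xi(z)\zeta|\le C|\Im w|\,|\chi(z)|\,|\zeta|.\tag{18}$$

*Proof.* We have $[\Psi]_\sigma=\sigma\sin\beta-2[\xi]_{-\sigma}/|\xi|^2$. Thus $[\Psi]_\sigma\le c$ means

$$(\sigma\sin\beta-c)|\xi|^2\le2[\xi]_{-\sigma}.$$

This is a closed disc through $z_0$. It misses $\bar z_0$, since $[\Psi(\bar z_0)]_\pm=-\sin\beta$. Hence $\mathcal Z(c)$ is an intersection of four closed discs, and $[\xi]_\pm>0$ on it. Moreover,

$$[\Psi]_-+\sin\beta=-\frac{2(\Re z-\sin\beta)}{|\xi|^2},\qquad [\Psi]_++\sin\beta=-\frac{2(\Re z-|z|^2\sin\beta)}{|\xi|^2}.$$

Both expressions are negative on $\mathcal B_\beta$, which is symmetric under conjugation. This proves the statement about compact subsets.

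For (16), write $E_\sigma=e^{K\sigma\sin\beta}e^{-K/q_\sigma}$ with $q_\sigma=|\xi|^2/(2[\xi]_{-\sigma})$. As a function of $\xi$, $q_\sigma$ has a positive semidefinite Hessian with kernel $\mathbb R\xi$, and its derivative along $\xi$ is $q_\sigma>0$. Choose $K>2\max q_\pm$, with the maximum taken over $\mathcal Z(c)$. The function $q\mapsto e^{-K/q}$ has positive first and second derivatives for $0<q<K/2$. So $E_\sigma$ has a positive definite Hessian on the compact convex set $\mathcal Z(c)$, which gives (16) for small $\gamma$.

For (17), note that $\chi\bar\xi-1=(1+\xi)\bar\xi/\xi$. Therefore

$$(1-|z|^2)z\Psi'(z)=2\chi(1+\xi)\bar\xi/\xi=-2\chi+2\chi^2\bar\xi.$$

We also have $[-2\chi]_\sigma=[\Psi]_{-\sigma}-[\Psi]_\sigma$, $[\bar\xi]_\sigma=-[\xi]_{-\sigma}$, and $[2\Re\,\Xi]_\sigma=E_\sigma-E_{-\sigma}$. The left side of (17) thus equals

$$\Big(KE_\sigma\big([\Psi]_{-\sigma}-[\Psi]_\sigma\big)+E_\sigma-E_{-\sigma}\Big)-2KE_\sigma[\xi]_{-\sigma}\chi^2.$$

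The first group is nonpositive by convexity of the exponential. Compactness gives (17) for small $\gamma$.

Finally,

$$\mathrm D\Xi(z)\zeta=KE_-\Psi'(z)\zeta+K(E_+-E_-)[\Psi'(z)\zeta]_+u_+.$$

The first term is complex-linear. The second is real-linear, with norm at most a constant times $|\chi|$. This gives (18). ∎

**Lemma 2.** *Let $D,\varepsilon>0$, and let $\kappa$ be the signed measure on $[0,\infty)$ with Laplace transform $D/(\lambda+D)-\varepsilon$. For $n\ge1$, the negative part of $\kappa^{*n}$ has mass at most $(14\varepsilon)^n$.*

*Proof.* Rescale time so that $D=1$. Then $\kappa^{*n}=e^{-t}q_n$, where the measure $q_n$ has transform $(1/\lambda-\varepsilon)^n$. Its distribution function is

$$q_n([0,t])=\sum_{i=0}^n\binom ni(-\varepsilon)^{n-i}\frac{t^i}{i!}=(-\varepsilon)^nL_n(t/\varepsilon),$$

where $L_n$ is the Laguerre polynomial.

By the three-term recurrence [19], the zeros of $L_n$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2n-1$ and off-diagonal $1,\dots,n-1$. They are real and, by Gershgorin's theorem, smaller than $4n$. The distribution function therefore increases for $t>4n\varepsilon$, so the negative part of $q_n$ is supported on $[0,4n\varepsilon]$.

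For every $\lambda>0$,

$$|q_n|([0,4n\varepsilon])\le e^{4n\varepsilon\lambda}(1/\lambda+\varepsilon)^n.$$

Taking $\lambda=1/(4\varepsilon)$ gives $(5e\varepsilon)^n\le(14\varepsilon)^n$. ∎

**Lemma 3.** *Assume Condition 1, and let $\beta\in(\psi,\pi/2)$. Suppose that $0<\varepsilon\le1/56$ and $\varepsilon\mu_k\ge\nu d$ for all $k$. Let $x$ solve (4) on $[0,T]$ with continuous inputs $a_{kl},b_k\in\mathcal C$, and suppose that $|x_k|,|a_{kl}|\le F$. Then*

$$\max_{k,\sigma}[x_k(t)]_\sigma\le\max_{k,\sigma}[x_k(0)]_\sigma+560\,\varepsilon F,\qquad t\in[0,T].$$

*Proof.* Take $D_k=D:=2d$, and let $\kappa$ be as in Lemma 2. By (8), $h=A+\kappa*B$, where

$$\begin{aligned}
A_{\iota\iota'}(t)&=Q_{\iota\iota'}\big(1+m_{\iota\iota'}+\varepsilon\mu_k/d\big)e^{-(D+2\mu_k)t},\\
B_{\iota\iota'}(t)&=Q_{\iota\iota'}(\mu_k/d)\,e^{-(D+2\mu_k)t}.
\end{aligned}$$

Both kernels are nonnegative by (6). By (7), their total masses in row $\iota$ are $(D+2\varepsilon\mu_k)/(D+2\mu_k)$ and $2\mu_k/(D+2\mu_k)$, respectively.

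Regard $A$ and $B$ as convolution operators on bounded functions on $[0,T]$. Then $\|A\|_\infty<1$ and $(1-\varepsilon)B\mathbb 1\le(I-A)\mathbb 1$. Consequently, $(I-A)^{-1}$ and $P:=(I-A)^{-1}B$ are positive operators, and $P\mathbb 1\le2\cdot\mathbb 1$. Both commute with convolution by the scalar measure $\kappa$.

Let $Y_\iota=[x_k]_\sigma-\max_{l,\sigma'}[x_l(0)]_{\sigma'}$, so that $|Y_\iota|\le2F$ and $Y(0)\le0$. This shift subtracts a common imaginary constant from all $x_k$, which leaves (4) unchanged.

Apply variation of constants to (5). The contributions of the initial state and of $b_k$ are nonpositive. So is the part of the contribution of $a_{kl}$ that passes through $A$. Dropping these terms gives

$$Y\le AY+\kappa*(BY-f),\qquad f_\iota:=\sum_{\iota'}B_{\iota\iota'}*[a_{kl}]_{\sigma'},$$

where $0\le f\le F\,B\mathbb 1$. Put $g=(I-A)^{-1}f$, so that $0\le g\le2F$. Applying $(I-A)^{-1}$, we obtain

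$$Y=\kappa*(PY-g)-g_0$$

for some $g_0\ge0$. This identity also bounds the slack: $g_0\le6(1+\varepsilon)F+2F\le9F$.

Iteration gives

$$Y=-\sum_{n\ge0}\big(\kappa^{*n}*P^ng_0+\kappa^{*(n+1)}*P^ng\big).$$

The iteration converges in the norm $\sup_te^{-\lambda t}\|Y(t)\|_\infty$ for large $\lambda$, because $\kappa*P$ then has norm at most $2(D/(\lambda+D)+\varepsilon)<1$.

The functions $P^ng_0$ and $P^ng$ are nonnegative, so only the negative parts of the measures can increase $Y$. By Lemma 2,

$$Y\le10F\sum_{n\ge1}(28\varepsilon)^n\le560\,\varepsilon F.\qquad∎$$
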